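\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\hist}{\dot y\dot x}
\newcommand{\VA}{\mathrm{VA}}
\begin{document}

\begin{titlepage}
\hfill Claude. Autonomous unpublished manuscript
\begin{center}\vspace*{2cm}
{\LARGE\bf A Short Proof of the Optimality}\\[0.5cm]
{\LARGE\bf of the Time Bounded AI$\xi$ Model}\\[2cm]
\end{center}

\begin{abstract}
Hutter's AI$\xi^{\tilde t\tilde l}$ system is effectively at least as
intelligent as every program of length $\leq\tilde l$ and time
$\leq\tilde t$ per cycle whose self-ratings have a validity proof of length
$\leq l_P$. It has logarithmic size and needs time
$O(2^{\tilde l}\tilde t)$ per cycle. We prove this theorem in about a page,
under Hutter's convention on the cost of simulation. The system is reduced
to a setup and one loop. No program is rewritten and no inference rule is
analyzed. The only real calculation is a count of the strings which avoid a
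fixed word. For proofs coded symbol by symbol, it shows that any polynomial
time proof checker adds only constant average time per string. This yields
the setup time $O(l_P2^{l_P})$ originally announced, which was later
weakened to $O(l_P^22^{l_P})$.
\end{abstract}
\end{titlepage}

\tableofcontents

\section{Introduction}

\paragraph{Time bounded intelligence:}
The AI$\xi$ model of Hutter \cite{Hut00} chooses the action with the highest
expected credit under a universal prior. It cannot be computed. Its
computable relative AI$\xi^{\tilde t\tilde l}$ lets short programs propose
actions and rate their own proposals. It admits only programs which
provably never exaggerate, and it follows the highest rating. The main
theorem of \cite[Sec.~10]{Hut00} says that this system rates at least as
high as every admitted program which is fast enough. It also bounds the
size, the setup time and the time per cycle of the system.

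\paragraph{Main idea:}
The comparison of ratings rests on the fact that a maximum is at least as
large as each of its arguments. This part is Hutter's, and it leaves
nothing to shorten. We simplify the two parts around it.

First, Hutter converts every admitted program into a new one with a timer,
an auxiliary tape and a fallback output. We run the programs unchanged and
retire those which miss a deadline. The theorem promises nothing about
them, so they need no repair.

Second, the setup examines about $2^{l_P}$ strings and has only $O(l_P)$
steps for each. The known route is to design a fast proof checker for a
particular calculus, and it falls short by a factor $l_P$. We use that
almost every long string contains a piece of nonsense like
$\forall\forall$, which a single scan detects. The remaining strings are
exponentially rare, so any polynomial time checker is fast enough.

\paragraph{Contents:}
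{\it Section \ref{secDef}} gives the definitions and cost conventions.
{\it Section \ref{secMain}} contains the algorithm, the theorem and the
whole proof. {\it Section \ref{secDis}} discusses the scope of the result.
{\it Section \ref{secCon}} concludes.

\paragraph{History \& References:}
The model, the order relation and the theorem are due to Hutter00
\cite{Hut00}, who gives an algorithm in nine steps and leaves the
verification to the reader. The summary \cite{Hut00b} states the setup time
as $O(l_P^22^{l_P})$. The construction appears again in
\cite{Hut05,Hut07}. The closest written analysis known to us is that of a
related algorithm in Hutter02 \cite[Sec.~5]{Hut02}. It goes through axiom
schemes, substitution and modus ponens and arrives at quadratic time per
string. Our point of comparison is the nine step algorithm together with
this analysis. Leike16 \cite{Lei16} and Katayama18 \cite{Kat18} discuss
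other computable variants of AI$\xi$, with different guarantees.

Running all short programs side by side goes back to Levin73 \cite{Lev73}.
That a forbidden word lowers the exponential growth rate of a set of
strings is classical, see the constrained channels of Shannon48
\cite{Sha48}. Wilf84 \cite{Wil84} used early rejection of typical inputs to
get constant average time for graph coloring. We have not seen these ideas
applied to the setup of AI$\xi^{\tilde t\tilde l}$.

\section{Programs, Proofs and Time}\label{secDef}

\paragraph{Extended chronological programs:}
Fix a universal Turing machine $U$, finite sets $X$ of inputs and $Y$ of
actions, and a default action $y_0\in Y$. Every input $x$ carries a credit
$c(x)$. A program $p$ for $U$ is a binary string of length $l(p)$. A {\it
history} is any sequence
$\hist_{<k}=\dot y_1\dot x_1\ldots\dot y_{k-1}\dot x_{k-1}$ of actions and
inputs.

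An {\it extended chronological program} works in cycles and keeps its
working tape between them. At the start of cycle $k>1$ the pair
$\dot y_{k-1}\dot x_{k-1}$ is appended to its input. In every cycle $k$ it
writes a {\it vote} $w_k^py_k^p$ and pauses, so that
$$
  p(\hist_{<k}) \;=\; w_1^py_1^p\ldots w_k^py_k^p .
$$
The proposal $y_k^p\in Y$ may differ from the action $\dot y_k$ which is
then taken. The {\it rating} $w_k^p$ is written as a finite binary
fraction, possibly signed. Any other format with comparison in linear time
would do. We write $t(p)\leq\tilde t$ if every cycle on every history takes
at most $\tilde t$ steps of $U$.

\paragraph{Validity and the order relation:}
Fix a computable horizon $m_k\geq k$. The value of $p$ after a given
history is
$$
  C_{km_k}(p|\hist_{<k}) \;:=\;
  \sum_{q\,:\,q(\dot y_{<k})=\dot x_{<k}} 2^{-l(q)}
  \big(c(x_k^{pq})+\ldots+c(x_{m_k}^{pq})\big).
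$$
The sum runs over the environment programs $q$ which reproduce the history,
and $x_i^{pq}$ are their replies when $p$ takes control from cycle $k$ on.
The formula $\VA(p)$, for {\it valid approximation}, says that every rating
$w_k^p$ which $p$ outputs on any history is at most
$C_{km_k}(p|\hist_{<k})$. Hutter's effective intelligence order is
$$
  p\succeq^c p' \quad:\Longleftrightarrow\quad
  w_k^p\geq w_k^{p'} \mbox{ for all $k$ and all histories } \hist_{<k}.
$$

\paragraph{Formal proofs:}
In \cite{Hut00} the formal system and its binary coding are left open. We
take proofs to be words over a finite alphabet, coded symbol by symbol with
any fixed binary prefix code. Their length is counted in bits. We need two
properties.
\begin{itemize}
\item[(F1)] Proofs can be checked in polynomial time. That is, for some
$d\geq1$ there is a checker which, given $n$ bits, stops after $O(n^d)$
steps. It outputs $p$ if the bits code a proof of $\VA(p)$, and rejects
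otherwise.
\item[(F2)] Some non-empty word $u$ is not a subword of any proof.
\end{itemize}
(F1) is the usual requirement on a proof system \cite{CoRe79}. In first
order logic (F2) holds with $u=\forall\forall$, since a quantifier is
followed by a variable. So the customary calculi qualify without any
change. Arbitrary codings are treated in section \ref{secDis}.

\paragraph{Computation time:}
Hutter assumes that simulation takes linear time \cite[Sec.~10]{Hut00}. In
\cite[Sec.~6]{Hut02} he explicitly includes interruption and scheduling. We
use this convention in the following form.
\begin{itemize}
\item[(S)] A list of computations of $U$ can be kept suspended. Creating
one for $p$ costs $O(l(p)+1)$. Executing a step, appending an input bit,
and passing to the first or the next computation each cost $O(1)$.
\end{itemize}
On a pointer machine \cite{Sch80}, (S) is literally true. Store the tapes
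as doubly linked lists. Represent a computation by a record holding its
state and pointers to the scanned cells, to the end of its input and to the
next record. Since $U$ is fixed, a step changes a bounded number of fields.
Everything else below is done within the stated time by an ordinary
multitape Turing machine.

The parameters $\tilde l,\tilde t,l_P$ are integers $\geq2$. Constants in
$O(\cdot)$ depend only on the objects fixed in this section, never on the
parameters, the program $p$, the cycle or the history.

\section{The AI$\xi^{\tilde t\tilde l}$ Model and its Optimality}\label{secMain}

\paragraph{The algorithm:}
Call $p$ {\it certified} if $l(p)\leq\tilde l$ and $\VA(p)$ has a proof of
length $\leq l_P$. Call a binary string {\it clean} if it codes a word
which does not contain $u$. The algorithm $p^*$ is as follows.
\begin{enumerate}
\item {\it Setup.} Scan all binary strings of length $\leq l_P$ and run the
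checker on the clean ones. List its outputs of length $\leq\tilde l$, sort
them and delete repetitions. Call the result $P$.
\item {\it Cycle $k=1,2,\ldots$} Hand the new input pair (none for $k=1$)
to each program in $P$ which is not retired, and continue it for at most
$\tilde t$ steps. Retire it for good unless it completes its cycle with a
vote. Among these votes and the default vote $(0,y_0)$, output one with the
highest rating.
\end{enumerate}
Halting, reading past the available input and writing a malformed vote all
count as failures to complete the cycle. We denote the output of $p^*$ by
$w_k^*y_k^*$. When $p^*$ is used as an agent, $\dot y_k=y_k^*$.

\paragraph{Main theorem:}
{\it The algorithm $p^*$ is an extended chronological program which depends
only on $\tilde l$, $\tilde t$ and $l_P$, and has the following properties.
\begin{itemize}
\item[(i)] $p^*\succeq^c p$ for every certified extended chronological
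program $p$ with $t(p)\leq\tilde t$.
\item[(ii)] Each vote of $p^*$ is the default vote or the vote of a
certified program on the same history.
\item[(iii)] $l(p^*)=O(\log(\tilde l\,\tilde t\,l_P))$,\quad
$t_{cycle}(p^*)=O(2^{\tilde l}\,\tilde t)$,\quad
$t_{setup}(p^*)=O(l_P\,2^{l_P})$.
\end{itemize}}
\noindent Parts (i) and (iii) are Hutter's theorem. We add (ii) because (i)
alone could be met by inventing large ratings. The next three paragraphs
are the proof.

\paragraph{The best vote:}
By (F2) every proof is clean, so $P$ is exactly the set of certified
programs. Fix any history. Until it is retired, a member of $P$ receives
this history and nothing else, so it computes and votes as it would on its
own. This gives (ii). A program $p$ as in (i) completes every cycle in time
and is therefore never retired. Hence $w_k^p$ is among the ratings of which
$w_k^*$ is the maximum, which is (i). The default vote ensures that $p^*$
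itself votes in every cycle.

\paragraph{Size and time per cycle:}
$p^*$ consists of a fixed text and three integers in self-delimiting binary
notation. So $l(p^*)\leq2\log_2(\tilde l\,\tilde t\,l_P)+O(1)$.

$P$ has fewer than $2^{\tilde l+1}$ members, and each costs $O(\tilde t)$
per cycle. Indeed, by (S) this covers its input and its simulation. A
binary countdown from $\tilde t$ takes $O(\tilde t)$ steps in total, since
digit $i$ changes once in $2^i$ ticks. A vote written in $\tilde t$ steps
has length $O(\tilde t)$. It can thus be parsed, compared with the best
vote so far and copied in time $O(\tilde t)$.

\paragraph{Setup time:}
We first count the clean strings. Call a word with as many symbols as $u$ a
{\it block}, and let $b$ be the largest bit length of a block. A clean
string of $n$ bits begins with $j:=\lfloor n/b\rfloor$ blocks, all
different from $u$. The fraction of clean strings among all $n$ bit strings
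is therefore at most
\begin{equation}\label{count}
  \sum_{v_1,\ldots,v_j\neq u}2^{-l(v_1)-\ldots-l(v_j)}
  \;=\; \Big(\sum_{v\neq u}2^{-l(v)}\Big)^{j}
  \;\leq\; (1-2^{-b})^{\lfloor n/b\rfloor},
\end{equation}
where the sums run over blocks. In the last step we used
$2^{-l(u)}\geq2^{-b}$ and Kraft's inequality $\sum_v2^{-l(v)}\leq1$, which
applies because the codes of the blocks are prefix free.

The r.h.s.\ of (\ref{count}) decays exponentially, so it stays bounded when
multiplied by $n^d$. All calls of the checker together take time
\begin{equation}\label{check}
  \sum_{n=1}^{l_P}2^n\,(1-2^{-b})^{\lfloor n/b\rfloor}\,O(n^d)
  \;=\; \sum_{n=1}^{l_P}O(2^n) \;=\; O(2^{l_P}).
\end{equation}
This also bounds the total length of the checker's outputs. Hence it bounds
the time for testing their lengths, deleting adjacent repetitions and
creating the suspended computations.

Scanning and sorting remain. There are fewer than $2^{l_P+1}$ strings. Each
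is generated and tested for cleanness in time $O(l_P)$, the test being a
fixed finite automaton. Merge sort needs at most $l_P+1$ passes over the
list. Each pass is linear in its total length $O(2^{l_P})$, since a
comparison is linear in the length of the entry which is then moved. Both
tasks thus take time $O(l_P2^{l_P})$. This proves the theorem.
\hfill$\Box$

\paragraph{The nine step form:}
The algorithm in \cite{Hut00} collects the same set $P$ and also follows
the highest rating, which is to be read as its own rating. It does not
retire a late program, but enters a vote with rating $0$ on its behalf. Our
proof of (i) looks only at programs which are never late. Our proof of
(iii) charges $O(\tilde t)$ per cycle to every member of $P$, late or not.
So with the setup and the countdown implemented as above, the same proof
gives (i) and (iii) for the original algorithm, whether interrupted
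programs are continued or abandoned.

\section{Outlook \& Discussion}\label{secDis}

\paragraph{Limitations:}
\begin{itemize}
\item Like the original theorem, ours compares ratings. It does not assert
$\VA(p^*)$, or that $p^*$ collects more credit than $p$. If the formal
system is sound, (ii) shows that each non-default rating $w_k^*$ is a true
lower bound on the value of a program whose next action is $y_k^*$. But
$p^*$ may leave this program in the next cycle.
\item On a Turing machine with a fixed number of tapes, (S) is an
idealization, as in \cite{Hut00}. Additional tapes cannot in general be
simulated in real time \cite{Aan74}. On a pointer machine no idealization
is involved.
\end{itemize}

\paragraph{Remarks:}
\begin{itemize}
\item For an arbitrary binary coding of proofs which satisfies only (F1),
run the checker on every string. On a pointer machine, replace the sorting
by insertion into a binary prefix tree, which removes repetitions in time
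linear in the checker's output. The setup time is then $O(l_P^d2^{l_P})$
and the rest of the theorem is unchanged. This is the bound of \cite{Hut00}
for $d=1$ and that of \cite{Hut00b} for $d=2$. The point of (\ref{count})
is that for ordinary codings $d$ does not matter.
\item A clean string stays clean when its last symbol is removed. The clean
strings can therefore be generated directly, by appending symbols depth
first, in polynomial time each. By (\ref{count}) there are
$O(l_P\gamma^{l_P})$ of them, where $\gamma:=2(1-2^{-b})^{1/b}\in[1,2)$.
The setup time drops to $O(2^{\alpha l_P})$ for any $\alpha$ with
$\log_2\gamma<\alpha<1$. The saving comes from the redundancy of logical
notation. All proofs are still enumerated.
\item The proof uses no property of $\xi$, of the horizon or of the meaning
of $\VA$. It holds for any other formula by which programs are to be
certified.
\end{itemize}

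\section{Conclusions}\label{secCon}
We have proved Hutter's theorem on AI$\xi^{\tilde t\tilde l}$ with all
three resource bounds in their original form. Retiring late programs makes
the program transformation unnecessary. The count (\ref{count}) replaces
the analysis of a proof calculus and removes the extra factor $l_P$ to
which that analysis leads. What is left is one maximum and one geometric
series.

\renewcommand{\refname}{Literature}
\addcontentsline{toc}{section}{Literature}
\end{document}
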